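# How Many Items Can a Recommendation Model Recommend? A Scaling Law for Popularity Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank recommenders trained on long-tailed data concentrate their output on a few items. Existing theory relates this concentration to the principal singular vector, but does not determine how much of the catalog remains available. We prove a scaling law for that quantity. Suppose popularity follows a Zipf law with exponent $\alpha$, and the audience profiles of the items are drawn independently from an arbitrary distribution. For $\alpha>1/2$ and enough users, a rank-$d$ model trained with squared loss can give a score comparable to a user's largest absolute score to only

$$O\big(d^{\,1+1/(2\alpha)}\big)$$

items, over all possible users combined. The bound is independent of the catalog size and of the profile distribution, needs no spectral gap, and is attained. For $0<\alpha\le 1/2$ it holds in a large-catalog limit, assuming bounded profiles and a gap. On click data with $\alpha>1/2$, the surviving items are among the most popular ones. Penalizing the principal singular value cannot lift this ceiling, whatever the strength of the penalty.

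## 1 Introduction

A recommender should connect each item to the users who would enjoy it. In practice, a small part of the catalog receives almost all recommendations. Lin et al. [1] report that matrix factorization (MF) on Douban gives more than 63% of its slots to 0.6% of the items. Ohsaka and Togashi [2] observe that catalog coverage falls with the embedding dimension.

Lin et al. offer a spectral explanation: the principal singular vector stores popularity, and dimension reduction increases its weight. Their remedy, ReSN, penalizes the largest singular value. Two gaps remain in the theory. 1) Their amplification bound concerns the single most popular item, and it is zero unless the first singular value exceeds the sum of all the others. 2) Capacity analyses [2, 8, 9] describe what freely chosen embeddings can express, which leaves open what training produces.

We determine how many items the trained model can recommend. The answer rests on two effects.

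**1) Ceiling Effect.** *When embeddings scale with popularity, only $O(d^{1+1/(2\alpha)})$ items can reach the top.* In $d$ dimensions, only $O(d)$ items can beat all their rivals by a factor $\sqrt{2d}$. An item that merely beats its rivals would gain this factor if its popularity rank were divided by $(2d)^{1/(2\alpha)}$. The ceiling is the product of these two numbers.

**2) Localization Effect.** *Training does not escape the ceiling.* Learned embeddings depend on the whole catalog and could, in principle, adapt to tail items. We show that for $\alpha>1/2$, every score vector of the trained model has an entry carrying an $\Omega(1/d)$ share of its squared norm. Only $O(d^{1+1/(2\alpha)})$ items can carry such a share.

Our contributions are:

- A distribution-free coverage bound for fixed user embeddings (Theorem 1) and, as the main result, for trained models (Theorem 2), with an extension to small Zipf exponents (Theorem 3).
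- A proof that, on click data with overlapping audiences, polynomially many popular items receive every top-1 recommendation (Theorem 4).
- A matching lower bound (Theorem 5), and consequences for debiasing (Section 4).

## 2 Preliminaries

**Task Formulation.** Index the $m$ items by popularity rank and put $w_i=i^{-\alpha}$, where $\alpha>0$. User types form a probability space whose $L^2$ space $\mathcal H$ is separable. Item $i$ has a *profile* $\phi_i\in\mathcal H$, which describes who likes it. A user of type $u$ produces a history $y\in\mathbb R_{\ge0}^m$ with independent entries and

$$\mathbb E[y_i\mid u]=w_i\,\phi_i(u).$$

**Hypothesis 1.** *The profiles are independent and identically distributed. For some $\tau\ge0$, the noise variances $\nu_i=\mathbb E_u\operatorname{Var}(y_i\mid u)$ satisfy $\tau w_i/2\le\nu_i\le\tau w_i$.*

Thus the kind of audience an item attracts is unrelated to its rank. The profile distribution may have any rank, cluster structure or tails. If all profiles have the same mean, expected popularity follows exactly the Zipf law assumed in [1]. The hypothesis includes:

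- noise-free preferences, with $\tau=0$;
- Poisson counts, with profiles of mean $\tau$;
- *click data*, meaning Bernoulli entries and profiles with values in $[0,1/2]$ and mean $\tau>0$.

The rows of $Y\in\mathbb R^{n\times m}$ are the histories of $n$ independent users. Put $v_i=w_i\phi_i$, and let $M:\mathbb R^m\to\mathcal H$ have columns $v_i$. The item Gram matrix and its mean given the profiles are

$$G=Y^\top Y/n,\qquad \bar G=M^*M+\Delta,\qquad \Delta=\operatorname{diag}(\nu_i).$$

We write $\lambda_k$ for the $k$-th largest eigenvalue, $\|\cdot\|$ for Hilbert and operator norms, and $s^+,s^-$ for the positive and negative parts of a vector.

**Recommendation Models.** Fix $d\le m$. Let $q_1,\dots,q_d$ be leading orthonormal eigenvectors of $G$, omitting any with eigenvalue zero. Their span is the *score space* $\mathcal V$. A *spectral recommender* gives the history $y$ the scores

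$$s=\sum_{k\le d}\omega_k\langle y,q_k\rangle q_k\in\mathcal V,\qquad 0\le\omega_k\le1 .$$

MF with squared loss and identity activation, as analyzed in [1], has $\omega_k=1$. ReSN minimizes $\|Y-X\|_F^2+\beta\|X\|^2$ over matrices of rank at most $d$. By the equality case of von Neumann's trace inequality, a minimizer shares an ordered SVD with $Y$. It replaces the leading singular values $\sigma_k$ by $\min(\sigma_k,t)$ for some $t$, so it is also spectral. The same holds for MF with weight decay, and for MF with the principal component deleted.

**Reachable Items.** For $K\ge1$ and $0<\theta\le1$, define

$$R_{K,\theta}=\{i:\ \text{some } s\in\mathcal V \text{ has } s_i>0 \text{ and } \theta|s_j|>s_i \text{ for fewer than } K \text{ items } j\}.$$

Write $R=R_{1,1}$. The set $R_{1,\theta}$ contains every item that any user, present or future, scores positively and at least $\theta$ times their largest absolute score. If scores are nonnegative and at most $b$ seen items are filtered out, every positively scored item of a top-$K$ list lies in $R_{K+b,1}$.

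Some control of negative scores is necessary. For distinct angles $t_j$ and small $\epsilon>0$, the three-dimensional scores $s_j=w_j(\cos(t_j-t_i)-1+\epsilon)$ put any chosen item $i$ first, by making all other scores negative.

We therefore also treat ordinary signed rankings for *$\rho$-positive* scores, meaning $\|s^+\|\ge\rho\|s\|$. A spectral recommender satisfies $\|s\|^2\le\langle s,y\rangle\le\|s^+\|\|y\|$. So every user with $\|s\|\ge\rho\|y\|$ has $\rho$-positive scores.

## 3 Understanding the Coverage Ceiling

This section answers three questions:

1) How many items are reachable?
2) Which items are they?
3) Can the bound be improved?

### 3.1 Ceiling Effect

We begin with embeddings that factor into popularity and content.

**Theorem 1 (Ceiling Effect).** *Let $\alpha>0$, let $z_1,\dots,z_m\in\mathbb R^d$ be exchangeable, and take $\mathcal V=\{(w_j\langle a,z_j\rangle)_j:a\in\mathbb R^d\}$. Then*

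$$\mathbb E|R_{K,\theta}|\le 4Kd\,\Big\lceil\big(\sqrt{2d}/\theta\big)^{1/\alpha}\Big\rceil .$$

The proof is in Appendix A.1. The theorem applies whenever an item's embedding is a fixed linear function of its mean interaction vector $v_i$. An example is population least-squares fitting against frozen user embeddings, whatever architecture produced them. It also applies to the true preferences if the profiles span at most $d$ dimensions.

### 3.2 Localization Effect

Under joint training, changing one item can rotate the whole score space, and the symmetry behind Theorem 1 is lost. Our main theorem shows that the ceiling persists.

**Theorem 2 (Ceiling for Trained Models).** *Assume Hypothesis 1 with $\alpha>1/2$, and let $0<\delta<1$. There are constants $c,C>0$, depending only on $\alpha$ and $\delta$, with the following property. Fix $0<\theta\le1$ and $0<\rho\le1/2$, and put*

$$\eta=c\,\rho^{2+1/(2\alpha)}/\sqrt d .$$

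*With probability at least $1-\delta$ over the profiles, every data matrix with*

$$\|G-\bar G\|\le\tfrac16\,\theta\eta\,\lambda_d(\bar G)\tag{1}$$

*has both of these properties:*

*(a) Every $\rho$-positive $s\in\mathcal V$ satisfies $\max_j s_j\ge\eta\|s\|$.*

*(b) The set $S=\{i: s_i\ge\theta\eta \text{ for some unit } s\in\mathcal V\}$ has at most $Cd(\theta\eta)^{-1/\alpha}$ elements.*

The proof is in Appendix A.2. By (a), $S$ contains every item whose score is at least $\theta$ times the top score of a nonzero $\rho$-positive vector. One of $s$ and $-s$ is always $1/2$-positive, so $S$ also contains $R_{1,\theta}$. Taking $\rho=1/2$ gives

$$\boxed{\;|R_{1,\theta}|\le C_{\alpha,\delta}\;d^{\,1+1/(2\alpha)}\,\theta^{-1/\alpha}.\;}\tag{2}$$

Condition (1) asks for enough users. For click data, $\lambda_d(\bar G)\ge\tau d^{-\alpha}/2$ and

$$\mathbb E\|G-\bar G\|_F^2\le\mathbb E\|y\|^4/n\le\Big(\sum_jw_j\Big)^2\Big/n .$$

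For fixed $\rho$, Markov's inequality gives (1) with probability $1-\delta$ once $n\ge C' d^{1+2\alpha}(\sum_jw_j)^2/(\tau\theta)^2$. This requirement is sublinear in $m$.

Bound (2) implies unbounded amplification. Suppose $\alpha\le1$ and the profiles have equal means. A set of bounded size then holds a vanishing share of the expected interactions as $m$ grows, yet one such set takes every top position of every $\rho$-positive user. The preferences themselves need not be concentrated in this way. If the profiles have disjoint supports, every item is the favorite of its own audience.

For weaker skew we obtain the same order in a limit.

**Theorem 3 (Small Zipf Exponents).** *Assume Hypothesis 1 with $0<\alpha\le1/2$ and $G=\bar G$. Fix $d$, $\theta$, $\tau$ and the profile distribution. Suppose $\|\phi_1\|$ is bounded and $\Lambda=\mathbb E[\phi_1\otimes\phi_1]$ has $\lambda_d(\Lambda)>\lambda_{d+1}(\Lambda)$. As $m\to\infty$, with probability at least $1-\delta-o(1)$,*

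$$|R_{1,\theta}|\le\frac{4d}{\delta}\Big\lceil\big(2\sqrt{2d}/\theta\big)^{1/\alpha}\Big\rceil .$$

The proof is in Appendix A.3.

### 3.3 Which Items Survive

For click data we can locate the reachable items. If audiences overlap, we can also remove the positivity condition.

**Theorem 4 (Only Popular Items Survive).** *Consider click data with $\alpha>1/2$.*

*(a) Under (1), every item of $S$ has popularity rank at most $C(d+\sqrt d\,(\theta\eta)^{-1/\alpha})$. In particular, on the event of Theorem 2 with $\rho=1/2$ and $\theta=1$, the set $R$ lies among the $C d^{\max\{1,\,1/2+1/(2\alpha)\}}$ most popular items.*

*(b) Suppose also that any two profiles satisfy $\langle\phi,\phi'\rangle\ge\kappa\tau^2$, where $0<\kappa\le1$. There are $b=b(\alpha)$ and $C=C(\alpha,\delta,\kappa,\tau)$ such that the following holds with probability at least $1-\delta$ over the profiles. If $\|G-\bar G\|\le d^{-b}/C$, then for every spectral recommender and every history with nonzero scores, the highest-scoring item is among the $Cd^b$ most popular.*

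The proof is in Appendix A.4. The assumption in (b) says that two items co-occur at least $\kappa$ times as often as independent items would. The conclusion concerns the top-1 ratio studied in [1]. For a group of popular items whose size is independent of $m$, that ratio equals one among users with nonzero scores.

### 3.4 Tightness

**Theorem 5 (Sharpness).** *Let $\alpha>0$ and $m\ge d^{1+1/(2\alpha)}$. For each statement below there is a noise-free model, with nonnegative profiles of equal mean, in which MF trained on $G=\bar G$ satisfies it with probability $1-o(1)$ as $d\to\infty$:*

*(a) $|R|\ge c_\alpha d^{1+1/(2\alpha)}$.*

*(b) At least $c_\alpha(d/\log d)^{1+1/(2\alpha)}$ items are each the unique top recommendation of a user type in the population.*

The proof is in Appendix A.5. Part (a) shows that the order in $d$ in (2) is exact. Part (b) shows that the exponent is unchanged if only actual users are counted.

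The click bound in Theorem 4(a) is also exact for $\alpha\ge1$. A vector of $\mathcal V$ that vanishes on $R$ is zero, so $|R|\ge\dim\mathcal V=d$.

## 4 Consequences for Debiasing

**Spectral Regularization.** The set $S$ depends only on the score space, so one set serves all spectral recommenders at once. ReSN can move exposure among the reachable items, which is consistent with the gains reported in [1]. It cannot make another item reachable. Bound (2) holds even for the union over all values of $\beta$.

**Larger Embeddings.** In the setting of Theorem 2, reaching a constant fraction of the catalog requires $d=\Omega(m^{2\alpha/(2\alpha+1)})$. At $\alpha=1$ this is $\Omega(m^{2/3})$. For click data with $\alpha\ge1$, it requires $d=\Omega(m)$.

**Popularity Rescaling.** Popularity weighting and embedding normalization are established remedies [20, 21]. In the setting of Theorem 1, dividing scores by $w_i^\gamma$ with $\gamma<1$ replaces $\alpha$ by $\alpha(1-\gamma)$. Every fixed partial correction therefore leaves a ceiling independent of $m$. For $m>16d$, achieving $\mathbb E|R|\ge m/2$ requires

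$$\alpha(1-\gamma)\le\frac{\log(2d)}{2\log\big(m/(16d)\big)} .$$

Full correction can remove the ceiling. The nonnegative scores $1+\cos(t_j-t_i)$ reach every item with $d=3$.

## 5 Related Work

**Analyses of Popularity Bias.** Our question and the Zipf setting come from [1]. Liu et al. [4] show that PCA can ignore unpopular items in a model with two popularity classes. Recent papers study an additive popularity component in softmax scores [5], the collapse of differences between users [6], and growth of embedding norms [7]. To our knowledge, none bounds the coverage of a trained model independently of the catalog size and the profile distribution.

**Reachability and Capacity.** Dean et al. [3] introduced reachability audits and identified the available top-1 items with the vertices of the embedding hull. Our definition adapts theirs by controlling negative scores. Ohsaka and Togashi [2] count representable rankings, and [8, 9] study the dimension needed to represent retrieval tasks. The three-dimensional example above shows that capacity alone imposes no coverage ceiling.

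**Random Polytopes.** The closest mathematical results concern hulls of rotation-invariant Poisson processes with power-law intensity [10]. Kabluchko [11] found their high-dimensional face numbers, including a vertex count of order $d^{3/2}$ in the case corresponding to $\alpha=1$. Theorem 5(a) is a counterpart of that result for Zipf weights. What is new here is that the isotropic growth rate bounds every distribution, and that it survives training.

**Proof Techniques.** We use the classical rank bound for nearly diagonal matrices [12] and the idea of estimating ridge leverage from half of a sample [13, 14]. The Gaussian argument for Theorem 5(a) follows one from discrepancy theory [18].

## 6 Conclusion

Under Zipf popularity, the embedding dimension caps the number of reachable items at order $d^{1+1/(2\alpha)}$, however large the catalog. Reweighting singular values leaves this cap in place.

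The analysis has limits. It assumes profiles independent of rank and treats squared loss, so it does not cover BPR or the accelerated approximation to the ReSN penalty. For trained models, deeper list positions and the filtering of seen items are covered only through the score ratio $\theta$. Two questions remain open: a bound uniform in $m$ for trained models with $\alpha\le1/2$, and the exact exponent for click data with $1/2<\alpha<1$.

## A Theoretical Analysis

### A.1 Proof of Theorem 1

Call item $i$ *dominant* if some $s\in\mathcal V$ has $s_i=1$ and has $|s_j|>1/\sqrt{2d}$ for fewer than $K$ items $j\ne i$.

**Part 1: there are at most $(2K-1)(2d-1)$ dominant items.** Choose a witness $s^{(i)}$ for each dominant item. On these items, draw an arc $i\to j$ when $j\neq i$ and $|s^{(i)}_j|>1/\sqrt{2d}$. Out-degrees are at most $K-1$, so every subgraph has a vertex of total degree at most $2K-2$. Hence the graph has a proper coloring with $2K-1$ colors.

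Suppose one color contains $2d$ items. On these items, the matrix $B=(s^{(i)}_j)$ has rank at most $d$, unit diagonal, and off-diagonal entries of size at most $1/\sqrt{2d}$. This is impossible, because it gives

$$4d^2=(\operatorname{tr}B)^2\le\operatorname{rank}(B)\,\|B\|_F^2\le d(4d-1).$$

**Part 2: promoting a reachable item makes it dominant.** Let $L=\lceil(\sqrt{2d}/\theta)^{1/\alpha}\rceil$. For $i\ge L$, put $i'=\lfloor i/L\rfloor$. Move $z_i$ to position $i'$, and move each of $z_{i'},\dots,z_{i-1}$ one position later. This permutation preserves the joint distribution. It multiplies the weight of $z_i$ by at least $L^\alpha\ge\sqrt{2d}/\theta$ and increases no other weight.

A vector $a$ witnessing $i\in R_{K,\theta}$ before the move therefore witnesses, after rescaling, that $i'$ is dominant afterwards. Hence $\Pr(i\in R_{K,\theta})\le\Pr(i'\text{ is dominant})$. Each $i'$ arises from at most $L$ indices, so

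$$\mathbb E|R_{K,\theta}|\le L-1+L(2K-1)(2d-1)\le4KdL.\qquad\square$$

### A.2 Proof of Theorem 2

The proof has five parts:

1) We define a seminorm for which few items are outliers.
2) We use half of the catalog to control the other half.
3) We show that all trained score vectors come from a bounded ball of this seminorm.
4) We deduce (b).
5) We prove (a) using a test function adapted to the Zipf law.

We repeatedly use the integral bound

$$\sum_{j\ge\max(X,1)}(X/j)^{2\alpha}\le1+\frac{X}{2\alpha-1}\qquad(X\ge0).\tag{3}$$

**Part 1: few items are outliers.** For a set $J$ of items, define

$$\Sigma_J=\sum_{j\in J}v_j\otimes v_j,\qquad \|a\|_J^2=\langle a,\Sigma_Ja\rangle+\lambda_d(\Sigma_J)\|a\|^2,\qquad \psi_J(v)=\sup_{\|a\|_J\le1}\langle a,v\rangle^2 .$$

The function $\psi_J$ may be infinite. It is a quadratic form on the subspace where it is finite, and it decreases as $J$ grows. We claim that

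$$\#\{j\in J:\psi_{J\setminus j}(v_j)>3\}\le2d.\tag{4}$$

Interlacing gives $\lambda_d(\Sigma_{J\setminus j})\ge t_0:=\lambda_{d+1}(\Sigma_J)$. By Cauchy–Schwarz,

$$\psi_{J\setminus j}(v_j)\le\lim_{t\downarrow t_0}\langle v_j,(\Sigma_{J\setminus j}+t)^{-1}v_j\rangle .$$

So for some $t>t_0$, the inner product exceeds $3$ for every item counted in (4). The Sherman–Morrison formula then gives $\langle v_j,(\Sigma_J+t)^{-1}v_j\rangle>3/4$.

These numbers are diagonal entries of $\Gamma(\Gamma+t)^{-1}$, where $\Gamma$ is the Gram matrix of $(v_j)_{j\in J}$. The eigenvalues of $\Gamma(\Gamma+t)^{-1}$ are at most $1$, and at most $d$ of them exceed $1/2$. Thus $\Gamma(\Gamma+t)^{-1}\preceq(I+P)/2$ for a projection $P$ of rank at most $d$. Every counted item has $P_{jj}>1/2$, which proves (4).

**Part 2: one half controls the other.** Fix an integer $h\ge16^{1/\alpha}d$. Let $J,J'$ be the even and odd ranks in $(h,m]$, in either order. For $j\in J$ put $\psi_j=\psi_{J'}(v_j)$, and let $N=\#\{j\in J:\psi_j>3\}$.

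All but at most one $j\in J$ have $j-1\in J'$. For such $j$, the profiles $\phi_j$ and $\phi_{j-1}$ have the same law and are independent of those in $J'\setminus(j-1)$. Since $w_j\le w_{j-1}$, monotonicity gives

$$\Pr(\psi_j>3)\le\Pr\big(\psi_{J'\setminus(j-1)}(v_{j-1})>3\big).$$

By (4), $\mathbb EN\le2d+1$.

Let $\phi$ be a fresh profile and put $T=(\psi_{J'}(\phi)/3)^{1/(2\alpha)}\in[0,\infty]$. Each $\psi_j$ has the law of $3(T/j)^{2\alpha}$. Therefore

$$\mathbb EN=\mathbb E\,\#\{j\in J:j<T\}\ge\tfrac12\big(\mathbb E\min(T,m)-h-2\big),$$

and so $\mathbb E\min(T,m)\le h+4d+4\le9h$. It follows that, for $0<t\le1$,

$$\mathbb E\,\#\{j\in J:\psi_j>3t^2\}\le\mathbb E\min(Tt^{-1/\alpha},m)\le9h\,t^{-1/\alpha}.\tag{5}$$

Also, no $j\in J$ satisfies $j\ge T$ when $T>m$. So (3) gives

$$\mathbb E\sum_{j\in J}\psi_j\mathbf 1[\psi_j\le3]\le3+\frac{27h}{2\alpha-1}.\tag{6}$$

**Part 3: representing the trained scores.** Write $E=G-\bar G$, $\bar\lambda=\lambda_d(\bar G)$ and $\epsilon=\theta\eta/6$. We take $c\le1$, so that $\epsilon\le1/6$. The case $\mathcal V=\{0\}$ is trivial. Otherwise let $\lambda>0$ be the least eigenvalue of $G$ on $\mathcal V$. Weyl's inequality and $\bar G\succeq\Delta$ give $\lambda\ge\bar\lambda/2\ge\tau w_d/4$. Hence

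$$\nu_j/\lambda\le4(d/j)^\alpha,\qquad\|E\|/\lambda\le2\epsilon .$$

For a unit vector $s\in\mathcal V$, take $x\in\mathcal V$ with $Gx=s$. Put $a=Mx$ and $r=(\Delta+E)x$. Since $\|x\|\le1/\lambda$,

$$s_j=\langle a,v_j\rangle+r_j,\qquad |r_j|\le4(d/j)^\alpha+2\epsilon,\qquad \Big(\sum_{j>h}r_j^2\Big)^{1/2}\le\chi:=4(d/h)^\alpha+2\epsilon<1.\tag{7}$$

Moreover, $\|a\|^2\le x^\top\bar Gx\le1/\lambda+\|E\|/\lambda^2\le2/\lambda$. Because $\lambda_d(\Sigma_{J'})\le\bar\lambda$, we get, for either choice of $J'$,

$$\|a\|_{J'}^2\le(1+\chi)^2+2\bar\lambda/\lambda\le9.\tag{8}$$

The vector $a$ depends on all the data. The ball in (8), however, depends only on the profiles in $J'$.

**Part 4: proof of (b).** Take $h=\lceil16^{1/\alpha}d\rceil$. Let $j\in S$ exceed both $h$ and $d(12/(\theta\eta))^{1/\alpha}$, and choose $J$ to contain $j$. Apply (7) to a unit vector with $s_j\ge\theta\eta$. This gives $\langle a,v_j\rangle\ge\theta\eta/3$. By (8),

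$$\psi_j\ge(\theta\eta/9)^2>3(\theta\eta/16)^2 .$$

This condition involves only the profiles. By (5), the expected number of items of either parity satisfying it is at most $18h(16/(\theta\eta))^{1/\alpha}$. Markov's inequality proves (b) with probability at least $1-\delta/2$.

**Part 5: proof of (a).** Now take $h=\lceil C_1d\rho^{-1/\alpha}\rceil$, where $C_1\ge16^{1/\alpha}$ is chosen below. Put $A=18/(2\alpha-1)$ and define

$$f(t)=(t^+)^2\ \text{ for } t\le2\eta,\qquad f(t)=-A\eta^2\ \text{ for } t\ge3\eta,$$

interpolating linearly in between. Then $f(0)=0$, $f(t)\le t^2$ and $|f|\le(A+4)\eta^2$, and $f$ is $(A+4)\eta$-Lipschitz.

*A deterministic bound.* For every real $z$,

$$\sum_{j\in J}f(w_jz)\le9\eta^2+\tfrac12A\eta^2(h+2).\tag{9}$$

For $z\le0$ the sum is zero. For $z>0$, write $w_jz=3\eta(X/j)^\alpha$. Terms with $j\le X$ equal $-A\eta^2$, which settles the case $X\ge m$. If $X<m$, there are at least $(X-h-2)/2$ such terms. By (3), the remaining terms sum to at most $9\eta^2+A\eta^2X/2$. The contributions involving $X$ cancel, proving (9).

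*A uniform bound.* Let

$$Z_J=\sup_{\|a\|_{J'}\le3}\ \sum_{j\in J}f(\langle a,v_j\rangle)\ \ge0,$$

and condition on the profiles in $J'$. For fixed $a$, the variables $\langle a,\phi_j\rangle$ with $j\in J$ have a common law. So the conditional mean of the sum obeys the bound (9). Replacing $v_j$ by $\tilde v_j=v_j\mathbf 1[\psi_j\le3]$ changes the sum by at most $(A+4)\eta^2N$.

We use symmetrization and contraction [15] in the following form. If the $\tilde v_j$ are independent, $f$ is $L$-Lipschitz with $f(0)=0$, and the $\xi_j$ are independent random signs, then over any fixed set of vectors $a$,

$$\mathbb E\sup_a\sum_j\big(f(\langle a,\tilde v_j\rangle)-\mathbb Ef(\langle a,\tilde v_j\rangle)\big)\le2L\,\mathbb E\sup_a\Big\langle a,\sum_j\xi_j\tilde v_j\Big\rangle .$$

Over our ball, the last supremum equals $3\,\psi_{J'}(\sum_j\xi_j\tilde v_j)^{1/2}$. Its mean is at most $3(\mathbb E\sum_j\psi_j\mathbf 1[\psi_j\le3])^{1/2}$. Remove the conditioning, and use Jensen's inequality, (6) and $\mathbb EN\le2d+1$. This yields

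$$\mathbb EZ_J\le C_\alpha(\eta^2h+\eta\sqrt h).\tag{10}$$

*Conclusion.* Let $s\in\mathcal V$ be a unit vector with $\max_js_j\le\eta$, represented as in (7). For $j>h$,

$$(s_j^+)^2\le2f(\langle a,v_j\rangle)+(2A+2)r_j^2 .$$

Indeed, if $|r_j|\le\eta$, then $\langle a,v_j\rangle\le2\eta$, and the inequality follows from $s_j^+\le\langle a,v_j\rangle^++|r_j|$. If $|r_j|>\eta$, the right side is at least $2\eta^2$. Summing and using (8),

$$\|s^+\|^2\le h\eta^2+2(Z_{\rm even}+Z_{\rm odd})+(2A+2)\chi^2 .$$

Here $\chi\le4C_1^{-\alpha}\rho+\eta/3$ and $\eta\sqrt h\le c\sqrt{2C_1}\,\rho^2$. Choose $C_1$ large in terms of $\alpha$, and then $c$ small in terms of $\alpha$ and $\delta$. By (10) and Markov's inequality, the right side is below $\rho^2$ with probability at least $1-\delta/2$. On this event, which depends only on the profiles, no such $s$ is $\rho$-positive. This proves (a). $\square$

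### A.3 Proof of Theorem 3

All limits are in probability. Put $W=\sum_{j\le m}w_j^2$, which tends to infinity. Independence and boundedness give

$$\mathbb E\|MM^*/W-\Lambda\|_{\rm HS}^2=O(1/W).$$

Since $\|\Delta\|\le\tau$, the eigenvalues $\lambda_k=\lambda_k(G)$ satisfy $\lambda_k/W\to\lambda_k(\Lambda)>0$ for $k\le d$.

Put $a_k=Mq_k/\sqrt{\lambda_k}$. From $M^*M=G-\Delta$, these vectors are asymptotically orthonormal, and

$$(MM^*-\lambda_k)a_k=-M\Delta q_k/\sqrt{\lambda_k}$$

has bounded norm. Dividing by $W$ gives $(\Lambda-\lambda_k(\Lambda))a_k\to0$. Let $P$ project onto the leading $d$-dimensional eigenspace of $\Lambda$. The gap implies $\|a_k-Pa_k\|\to0$.

The eigenvector equation now gives, uniformly in $j$,

$$\sqrt{\lambda_k}\,q_k(j)=\frac{w_j\langle a_k,\phi_j\rangle}{1-\nu_j/\lambda_k}=w_j\langle Pa_k,\phi_j\rangle+o(1).$$

So every nonzero $s\in\mathcal V$, after positive rescaling, has the form $s_j=w_j\langle a,P\phi_j\rangle+o(1)$ for a unit vector $a$ in the range of $P$. The error is uniform in $s$ and $j$.

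The minimum of $\max_{j\le m}w_j|\langle a,P\phi_j\rangle|$ over these unit vectors is nondecreasing in $m$. It is almost surely eventually positive, because $\Lambda$ is positive definite on the range of $P$. Hence, with probability $1-o(1)$, the trained set $R_{1,\theta}$ is contained in the set $R_{1,\theta/2}$ of Theorem 1 for $z_j=P\phi_j$. Theorem 1 and Markov's inequality finish the proof. $\square$

### A.4 Proof of Theorem 4

**Part 1: locating $S$.** Let $\ell_j$ be the maximum of $s_j$ over unit vectors $s\in\mathcal V$. Represent a maximizer as in Part 3 of Appendix A.2. For click data, $\|\phi_j\|^2\le\tau/2$ and $\|a\|^2\le2/\lambda\le8d^\alpha/\tau$. Also $|x_j|\le\ell_j/\lambda$, since $x\in\mathcal V$. Therefore

$$\ell_j\le2d^{\alpha/2}j^{-\alpha}+4(d/j)^\alpha\ell_j+\theta\eta/3 .$$

For $j\ge8^{1/\alpha}d$, this gives $\ell_j\le4d^{\alpha/2}j^{-\alpha}+2\theta\eta/3$. If also $j\in S$, then $j\le\sqrt d\,(12/(\theta\eta))^{1/\alpha}$. This proves (a).

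**Part 2: the principal vector dominates popularity entrywise.** Constants may now depend on $\kappa$ and $\tau$. Since $G$ is entrywise nonnegative, it has a nonnegative leading unit eigenvector $q$. We may assume $\|E\|\le\tau/4$. From $\bar G_{11}=\tau$ we get $\lambda_1(G)\ge3\tau/4$, and hence

$$\tau/2\le q^\top\bar Gq\le\tfrac\tau2\langle w,q\rangle^2+\tau\langle w,q\rangle .$$

As $\|w\|^2\le\zeta(2\alpha)$, both $\langle w,q\rangle$ and $\lambda_1(G)$ are bounded above and below by positive constants. Using $\bar G_{jl}\ge\kappa\tau^2w_jw_l$,

$$q(j)=(Gq)_j/\lambda_1(G)\ge c'w_j-C'\|E\| .$$

Apply Theorem 2 and Part 1 with $\rho=1/2$, $\theta=1$ and failure probability $\delta/2$. Then $R$ lies among the first $O(d^{3/2})$ items. For suitable $b$ and $C$, all of these items satisfy $q(j)\ge c'w_j/2$.

In particular, every nonnegative leading eigenvector is positive at item 1. The leading eigenvalue is therefore simple, since otherwise Perron–Frobenius theory would give two such eigenvectors with disjoint supports. So we may take $q_1=q$.

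**Part 3: every user has enough positive score.** Let $s\ne0$ be the scores of a history $y\ge0$. Then $\langle s,q\rangle=\omega_1\langle y,q\rangle\ge0$, so

$$\|s^+\|\ge\langle s^+,q\rangle\ge\langle s^-,q\rangle .$$

Thus $\|s^+\|\ge q(j)|s_j|$ for every $j$. Choose $j$ to maximize $|s_j|$. Then $j\in R$, and Theorem 2(a) gives $|s_j|=\Omega(\|s\|/\sqrt d)$. Hence $s$ is $\rho$-positive with $\rho=c''d^{-(1+3\alpha)/2}$.

Apply Theorem 2 and Part 1 again with this $\rho$, with $\theta=1$, and with failure probability $\delta/2$. The highest-scoring item lies in the resulting set $S$. The new $\eta$ is a constant times a fixed negative power of $d$, and $\lambda_d(\bar G)\ge\tau d^{-\alpha}/2$. Enlarging $b$ and $C$ therefore ensures both (1) and the claimed bound on the rank. $\square$

### A.5 Proof of Theorem 5

Put $D=d-1$. Both constructions use profiles that span at most $d$ dimensions. Thus $\mathcal V$ is the range of $M^*$, and MF reproduces each user's preferences exactly. We use three standard facts about the standard Gaussian measure:

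- An intersection of symmetric slabs has measure at least the product of their measures [16].
- For a closed set $B$, we have $\Pr(g\in B)\Pr(\operatorname{dist}(g,B)\ge t)\le e^{-t^2/4}$ [17].
- If $h=o(D)$, an $h\times D$ Gaussian matrix has least singular value at least $\sqrt D/2$ with probability $1-o(1)$ [19].

**Part 1: proof of (a).** Let $g_j\in\mathbb R^D$ be independent standard Gaussian vectors, and put $z_j=g_j/\|g_j\|$. Take the user types to be uniform on the $2D$ signed coordinate vectors, and let $\phi_j(u)=1+\langle u,z_j\rangle$. Then $\mathcal V$ contains $(w_j\langle a,z_j\rangle)_j$ for every $a$.

For a real $h>0$, define

$$B_i=\{a:|\langle a,z_j\rangle|\le(j/h)^\alpha\text{ for all }j\ne i\}.$$

By the first fact, $B_i$ has Gaussian measure at least $e^{-I_\alpha h}$, where

$$I_\alpha=\int_0^\infty-\log\Pr\big(|N(0,1)|\le t^\alpha\big)\,dt<\infty .$$

Choose $h=D/(100I_\alpha)$. The vector $g_i$ is independent of $B_i$. By the second fact and the usual bound on Gaussian norms, with probability $1-e^{-\Omega(D)}$ we have $\operatorname{dist}(g_i,B_i)\le\sqrt D/4$ and $\|g_i\|\ge3\sqrt D/4$.

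Some $a\in B_i$ then has $\langle a,z_i\rangle\ge\sqrt D/2$, while all its other scores have size at most $h^{-\alpha}$. So $i\in R$ whenever $i\le h(\sqrt D/2)^{1/\alpha}$. A union bound over these polynomially many items proves (a).

**Part 2: proof of (b).** Put

$$Q=\lceil d^{3+1/\alpha}\rceil,\qquad t=\sqrt{12D\log Q},\qquad h=\lfloor D/(48\log Q)\rfloor .$$

Draw independent standard Gaussian vectors $g_1,\dots,g_Q\in\mathbb R^D$. For a set $I$ of $h$ labels in $\{1,\dots,Q\}$ and a label $x\notin I$, call $(I,x)$ *good* if some affine function $F$ satisfies

$$F(g_l)=0\ \ (l\in I),\qquad F(g_x)\ge D/2,\qquad 0\le F(g_l)\le2t\ \ (l\notin I\cup\{x\}).$$

Each pair is good with probability $1-o(1)$. To see this, let $a_1$ be the projection of $g_x$ orthogonal to $(g_l)_{l\in I}$. Let $a_2$ be the shortest solution of $\langle a_2,g_l\rangle=-t$ for $l\in I$. Take $F(z)=t+\langle a_1+a_2,z\rangle$. With probability $1-o(1)$,

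$$D/2\le\|a_1\|^2\le2D,\qquad\|a_2\|^2\le4t^2h/D\le D,\qquad\langle a_2,g_x\rangle\ge-t.$$

The second bound uses the third fact, and the last uses the independence of $a_2$ and $g_x$. These bounds give $F(g_x)\ge D/2$ and $\|a_1+a_2\|^2\le3D$. Each remaining label then fails with conditional probability at most $2e^{-t^2/(6D)}=2Q^{-2}$, and a union bound applies.

By averaging, fix the vectors $g_l$ so that a $1-o(1)$ fraction of pairs is good. Create one user type for each good pair, with preference $F(g_l)$ for label $l$. Add one more type whose preference is a large constant minus the sum of all the others. Make the types equally likely, and give each item an independent uniform label. The profiles are nonnegative, have equal means, and are affine in $g_l$.

Let $N=\min\{m,\lfloor h(D/(4t))^{1/\alpha}\rfloor\}$, which has order $(d/\log d)^{1+1/(2\alpha)}$. Since $N^2=o(Q)$, the first $N$ items have distinct labels with probability $1-o(1)$. For each $h<i\le N$, the labels of the first $h$ items and of item $i$ form a good pair with probability $1-o(1)$.

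The corresponding user scores item $i$ at least $w_iD/2\ge2tw_h$. Items with a different label score less than $2tw_h$. Other items with the same label have later ranks, and so also score less than item $i$. Thus $i$ is this user's unique top item. By Markov's inequality, this holds for at least half of the items in $(h,N]$ with probability $1-o(1)$. Since $h=o(N)$, this proves (b). $\square$
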